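# Support Estimation from Duplicated Samples: Exact Asymptotics and a Universal Factor of π

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic minimax risk of support estimation when every sample is replaced by a random number of copies before it is counted, as happens in PCR amplification. Let the nonzero probabilities be at least $1/k$. For every known duplication law, estimating the support size within $\varepsilon k$ takes
$$(1+o(1))\frac{k\log^2(1/(2\varepsilon))}{4\kappa\log k}$$
samples, where $\kappa$ is a potential-theoretic capacity of the range of the generating function of the law. No moment assumption is needed. As a consequence, duplication without loss increases the asymptotic sample complexity by a factor of at most $\pi$, and this factor is sharp. The optimum is attained by a regularized weighted Chebyshev estimator. If the law is known only to within $\theta$ in total variation, then $\log k$ is replaced by $\log\min\{k,\theta^{-2}\}$. Hence any fixed uncertainty about the law rules out sublinear sample sizes.

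## I. Introduction

The problem of inferring the number of species from a sample that misses most of them goes back to [1]. Many of its present applications involve sequencing, where the species are bacterial taxa, immune clones or viral mutations. In these applications the sample itself is never observed. Each sampled molecule is amplified and yields a random number of reads, possibly none, so ten reads of a taxon may come from ten molecules or from one.

This distorts exactly the statistics on which small-sample estimators depend. Such estimators combine the numbers of symbols seen once, twice, and so on, with large coefficients of both signs. It is therefore unclear how much of their advantage over naive counting survives amplification.

### A. Prior Work

For clean samples, Valiant and Valiant [2] showed that the sample complexity has order $k/\log k$. Wu and Yang [3] obtained the order $k\log^2(1/\varepsilon)/\log k$, with upper and lower constants about a factor of six apart. Chien and Milenkovic [4] proposed keeping the exponential weight in the underlying approximation problem and treating the variance as a regularizer. Recent work on support testing [6] and on unseen species [7] also concerns samples without duplication.

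The closest work is that of Chien, Milenkovic and Nedich [5]. They introduced support estimation with sampling artifacts, modeled the number of copies as Poisson, and adapted the estimator of [4] to that model. To our knowledge, the minimax risk has not been determined for their channel or for general duplication laws.

Several of our tools are borrowed. The two-prior lower bound and its link to approximating $1/x$ follow [3]. Duality between linear estimators and priors appears in [8], [9], and complex-analytic bounds on the resulting programs appear in [9]–[11]. Our extremal entire function is of the classical Bernstein–Akhiezer type [12]. The capacity we use is standard in the study of planar Brownian motion [13].

### B. Our contributions

We solve the problem for every duplication law. Theorem II.1 gives the minimax risk and the sample complexity with exact leading constants. Theorem II.2 gives the universal factor $\pi$, and Theorem II.3 gives the exact cost of uncertainty about the law. The proofs combine three ideas.

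*Using the range of the generating function:* The data reveal the Laplace transform of the symbol intensities on a compact planar set determined by the channel. Support estimation amounts to continuing this transform to infinity. One capacity of the set governs both the upper and the lower bound.

*Using the exponential weight to move a contour:* The weight emphasized in [4] moves an inversion contour into the right half-plane, where harmonic measure controls the error. This certifies the estimator without a formula for its coefficients.

*Using duality in place of moment matching:* We show that every estimator with moderate coefficients has a bias that behaves locally like an entire function of a specific exponential type. Least favorable priors then follow from the Hahn–Banach theorem.

Section II states the results and defines the estimators. Section III proves the upper bounds and constructs the priors. Section IV evaluates the capacity for specific channels. The remaining proofs are in the Appendices.

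## II. Problem formulation and the efficiency of a duplication channel

Let $D_k$ be the set of distributions $P=(p_i)$ on a countable alphabet whose nonzero masses are at least $1/k$, and let $S$ be the support size of $P$. Let $X_1,\dots,X_n$ be i.i.d. from $P$. Independently, let $R_1,\dots,R_n$ be i.i.d. nonnegative integers. We observe only the counts
$$Y_i=\sum_{j=1}^nR_j\mathbf 1_{\{X_j=i\}}.$$

Fix a law $Q=(q_0,q_1,\dots)$ with $q_0<1$, and put $\phi(z)=\sum_l q_lz^l$. The estimator knows $k$, $n$, $Q$ and a tolerance $\theta\ge0$. The true law $Q'$ of the $R_j$ satisfies $\mathrm{TV}(Q',Q)\le\theta$, so $\theta=0$ means that the channel is known. Define
$$R^*(k,n,\theta)=\inf_{\hat S}\ \sup_{P\in D_k,\ \mathrm{TV}(Q',Q)\le\theta}\mathbb E\Big(\frac{\hat S-S}{k}\Big)^2 .$$
Let $n^*(k,\varepsilon,\theta)$ be the least $n$ for which some estimator has $\mathbb P(|\hat S-S|>\varepsilon k)\le0.1$ for all such $P$ and $Q'$.

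Let $\mathbb H=\{\operatorname{Re}w>0\}$. For a compact set $A\subset\overline{\mathbb H}$, let $\omega_A(w)$ be the probability that planar Brownian motion, started at $w$ and stopped on the imaginary axis, visits $A$. Put
$$\operatorname{cap}A=\lim_{x\to+\infty}x\,\omega_A(x).$$
The *efficiency* of the channel is
$$\kappa=\tfrac12\operatorname{cap}\Omega,\qquad \Omega=\{1-\phi(z):|z|\le1\}.\tag{1}$$
The set $\Omega$ contains $0$, is symmetric about the real axis, and lies in the disc $|w-1|\le1$.

**Theorem II.1 (Known channel).** If $k\to\infty$ and $k/\log k\lesssim n\ll k\log k$, then
$$R^*(k,n,0)=\frac14\exp\Big(-(4+o(1))\sqrt{\frac{\kappa\,n\log k}{k}}\Big).$$
For every fixed $\varepsilon\in(0,1/2)$,
$$n^*(k,\varepsilon,0)=(1+o(1))\frac{k\log^2(1/(2\varepsilon))}{4\kappa\log k}.$$

Clean sampling has $\kappa=1$. Thus $n$ duplicated samples are asymptotically worth $\kappa n$ clean ones.

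**Theorem II.2 (Universal factor).** For every $Q$,
$$\frac{1-q_0}{\pi}\le\kappa\le1-q_0 .$$
The infimum of $\kappa$ over finitely supported laws with $q_0=0$ is $1/\pi$.

**Theorem II.3 (Uncertain channel).** Fix $\varepsilon\in(0,1/2)$. If $k\to\infty$ and $\theta\to0$ at any relative rate, then
$$n^*(k,\varepsilon,\theta)=(1+o(1))\frac{k\log^2(1/(2\varepsilon))}{4\kappa\log\min\{k,\theta^{-2}\}} .$$

Since $n^*$ is nondecreasing in $\theta$, a diagonal argument gives $\liminf_k n^*(k,\varepsilon,\theta)/k>0$ for every fixed $\theta>0$. The order $k/\log k$ is retained exactly when the channel is known to accuracy $k^{-c}$ for some $c>0$.

*Remark II.1.* The risk constants $1.579$ and $3.844$ displayed in [3, Theorem 1], and quoted in [4], are those that Propositions 1 and 3 of [3] give for $\sqrt{R^*}$. For $R^*$ they must be doubled, and our constant $4$ lies between the doubled values. Likewise, $1/4$ lies between the sample complexity constants $1/(2e^2)$ and $1/2.494$ of [3].

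*Remark II.2.* The law $Q$ is fixed throughout. We do not claim that the $o(1)$ terms are uniform in $Q$.

Our estimators belong to the polynomial class of [4]. Given $\mathbf u\in\mathbb R^{L+1}$ with $u_0=1$, set $u_l=0$ for $l>L$ and
$$\hat S=\sum_i(1-u_{Y_i}).$$
Define $c_l(\lambda)$ and $F_{\mathbf u}$ by
$$e^{-\lambda(1-\phi(z))}=\sum_{l\ge0}c_l(\lambda)z^l,\qquad F_{\mathbf u}(\lambda)=\sum_{l\le L}u_lc_l(\lambda).\tag{2}$$
Thus $(c_l(\lambda))_l$ is the law of the count of a symbol sampled $\mathrm{Poi}(\lambda)$ times. The function $F_{\mathbf u}$ is $e^{-(1-q_0)\lambda}$ times a polynomial of degree at most $L$.

## III. Estimator analysis

Put
$$a=\frac nk,\qquad t=\tfrac12\log\min\{k,\theta^{-2}\},\qquad L=\lceil t^2\rceil .$$
We have $\hat S-S=-\sum_{i:p_i>0}u_{Y_i}$. The bound $\mathrm{TV}(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p$ of [14], together with a coupling of $Q'$ and $Q$, gives
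$$|\mathbb Eu_{Y_i}-F_{\mathbf u}(np_i)|\le2\|\mathbf u\|_\infty(p_i+np_i\theta).$$
Changing one pair $(X_j,R_j)$ changes $\hat S$ by at most $4\|\mathbf u\|_\infty$. Using $\sum_inp_i=ak$ and the Efron–Stein inequality, we obtain
$$\frac{|\mathbb E\hat S-S|}{k}\le\sup_{\lambda\ge a}\frac a\lambda|F_{\mathbf u}(\lambda)|+2\Big(\frac1k+a\theta\Big)\|\mathbf u\|_\infty,\qquad
\frac{\operatorname{Var}\hat S}{k^2}\le\frac{8a}{k}\|\mathbf u\|_\infty^2.\tag{3}$$
We therefore choose $\mathbf u$, with $u_0=1$, to minimize
$$J(\mathbf u)=\sup_{\lambda\ge a}\frac a\lambda|F_{\mathbf u}(\lambda)|+te^{-t}\|\mathbf u\|_\infty.\tag{4}$$
This is a regularized weighted Chebyshev problem, and its epigraph form is a linear semi-infinite program. The weight $a/\lambda$ accounts for the constraint $\sum_i p_i=1$.

The analytic statements below involve only $a$, $t$ and $Q$. They hold along any sequence with
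$$t\to\infty,\qquad 1/t\lesssim a\ll t.\tag{5}$$
We write $\sigma_0=\sqrt{8\kappa at}$, so that $1\lesssim\sigma_0=o(t)$. The number $\eta\in(0,1/20)$ is fixed and is sent to zero last. Constants may depend on $Q$ and $\eta$. For a signed measure $\nu$, put $\hat\nu(w)=\int e^{-\lambda w}d\nu(\lambda)$, and let $\|\nu\|$ be the mass of $|\nu|$.

**Proposition III.1.** Under (5), $\min J\le\frac12e^{-(1-o(1))\sigma_0}$.

This implies all the upper bounds in Theorems II.1 and II.3. Indeed, since $a=o(t)$, the second bias term and the normalized standard deviation in (3) are both $o(J(\mathbf u))$. Hence $|\hat S-S|/k$ is at most $(1+o(1))J(\mathbf u)$, both in $L^2$ and with probability tending to one.

### A. Bounding the value of problem (4)

We use the following form of the Hahn–Banach and Riesz theorems.

**(HB)** Let $\mathcal N\le\|\cdot\|_\infty$ be a seminorm on the real continuous functions on a closed interval, vanishing at infinity if the interval is unbounded. For each $f_0$ there is a signed measure $\xi$ with $\int f_0\,d\xi=\mathcal N(f_0)$ and $|\int f\,d\xi|\le\mathcal N(f)$ for all $f$.

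Define the even entire function
$$G_\sigma(y)=(1-y^2)\cos\sigma y-2y\sin\sigma y .$$
For real $y$ it equals $(1+y^2)\cos(\sigma y+2\arctan y)$, and $G_\sigma(\mathrm i)=2e^\sigma$. With $\sigma=(1-\eta)\sigma_0$, put
$$F^\sharp(\lambda)=\tfrac12e^{-\sigma}e^{-4\lambda}\,G_\sigma\big(\sqrt{\lambda/a-1}\big).$$
Then
$$F^\sharp(0)=1,\qquad|F^\sharp(\lambda)|\le\tfrac12e^{-\sigma}\,\frac\lambda a\,e^{-4\lambda}\quad(\lambda\ge a).\tag{6}$$
Let $K_r=\{1-\phi(z):|z|\le r\}$.

**Lemma III.2.** There are $r<1$ and $\delta>0$ such that the following holds under (5) for large $t$. If $\nu$ is a signed measure on $[0,\infty)$ with $\|\nu\|\le2$ and $|\hat\nu|\le2e^{-t}$ on $K_r$, then $|\int F^\sharp d\nu|\le e^{-\delta t}$.

*Proof.* By Lemma A.1(c), choose $r$ with $\operatorname{cap}K_r\ge2\kappa(1-\eta)$. Lemma A.1(d) gives
$$|\hat\nu(w)|\le2e^{-t\omega_{K_r}(w)},\qquad w\in\mathbb H.\tag{7}$$

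Comparing power series gives the two Bessel identities
$$\frac1{2\pi\mathrm i}\oint e^{-\ell v+x/v}\frac{dv}v=J_0(2\sqrt{x\ell}),\qquad\int_0^{\pi/2}J_0(x\sin\vartheta)\sin\vartheta\,d\vartheta=\frac{\sin x}x .$$
Also $G_\sigma(y)=(\partial_\sigma+2\partial_\sigma^2+\partial_\sigma^3)\frac{\sin\sigma y}{y}$. Taking $\ell=\lambda-a$ and $v=w-4$, we get
$$F^\sharp(\lambda)=\frac1{2\pi\mathrm i}\oint e^{-\lambda w}\Psi(w-4)\,dw\tag{8}$$
on any contour around $w=4$, where
$$\Psi(v)=\frac{e^{av-\sigma}}{2v}(\partial_\sigma+2\partial_\sigma^2+\partial_\sigma^3)\Big[\sigma\int_0^{\pi/2}e^{\sigma^2\sin^2\vartheta/(4av)}\sin\vartheta\,d\vartheta\Big].$$
We use the boundary of $\{\operatorname{Re}w\ge3,\ |w|\le\rho\}$, with $\rho$ a large constant. On it $1\le|v|\le\rho+4$, so (5) yields
$$|\Psi(v)|\le\exp\big(o(t)+2\kappa(1-\eta)^2t\,(\operatorname{Re}v^{-1})_+\big).$$

On the straight part of the contour, $\operatorname{Re}v^{-1}<0$, and the positive harmonic function $\omega_{K_r}$ is bounded below. On the arc, Lemma A.1(a) gives
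$$\omega_{K_r}(w)\ge\big(2\kappa(1-\eta)-O(1/\rho)\big)\frac{\operatorname{Re}w}{\rho^2},
\qquad\text{while}\qquad(\operatorname{Re}v^{-1})_+\le\frac{\operatorname{Re}w}{(\rho-4)^2}.$$
Since $\operatorname{Re}w\ge3$, for large fixed $\rho$ there is $\delta>0$ such that $|\Psi(w-4)\hat\nu(w)|\le e^{-2\delta t}$ on the whole contour. Integrating (8) against $\nu$ finishes the proof. ∎

*Proof of Proposition III.1.* Apply (HB) on $[0,\infty)$ to $F^\sharp$ and the seminorm
$$\mathcal N(f)=\min_{\mathbf u\in\mathbb R^{L+1}}\big\{\|f-F_{\mathbf u}\|_\infty+e^{-t}\|\mathbf u\|_\infty\big\}.$$
The resulting measure $\nu$ has $\|\nu\|\le1$ and $\sum_{l\le L}|\int c_l\,d\nu|\le e^{-t}$. By (2), $|\hat\nu|\le e^{-t}+r^L\le2e^{-t}$ on $K_r$. Lemma III.2 gives $\mathcal N(F^\sharp)\le e^{-\delta t}$.

Hence some $\mathbf u$ satisfies $\|F^\sharp-F_{\mathbf u}\|_\infty\le e^{-\delta t}$ and $\|\mathbf u\|_\infty\le e^{(1-\delta)t}$. Divide it by $u_0=F_{\mathbf u}(0)=1+o(1)$. By (6),
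$$\min J\le(1+o(1))\tfrac12e^{-(1-\eta)\sigma_0}+O(te^{-\delta t}).$$
Since $1\lesssim\sigma_0=o(t)$ and $\eta$ is arbitrary, the claim follows. ∎

### B. Least favorable priors

Let $\Omega_d$ be the closed $d$-neighborhood of $\Omega$. The following converse is proved in Appendix B.

**Proposition III.3.** There is $d>0$ such that, under (5) and for large $t$, some signed measure $\nu$ on $\{0\}\cup[a,t^2]$ satisfies
$$\hat\nu(0)=0,\qquad\int\lambda\,d|\nu|\le a,\qquad\max_{\Omega_d}|\hat\nu|\le e^{-t},\qquad\Delta:=\nu([a,t^2])\ge\tfrac12e^{-(1+7\eta)\sigma_0}.$$

Since $0\in\Omega$, the Schwarz lemma gives
$$|\hat\nu(w)|\le|w|e^{-t}/d\quad(|w|\le d),\qquad\Big|\int\lambda\,d\nu\Big|\le e^{-t}/d.\tag{9}$$
Let $\nu_0$ and $\nu_1$ be the positive and negative parts of $\nu$ on $[a,t^2]$. Each has first moment at most $(1/2+o(1))a$, and hence mass at most $1/2+o(1)$. We can therefore complete $2(1-\eta)\nu_b$ to a probability measure $\pi_b$ with an atom at zero, of mass at least $\eta-o(1)$. Then
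$$\pi_0-\pi_1=2(1-\eta)\nu,\qquad\int\lambda\,d\pi_b\le(1-\eta+o(1))a,\tag{10}$$
and the two probabilities of $\{\lambda>0\}$ differ by $2(1-\eta)\Delta$.

The next lemma, proved in Appendix C, converts smallness of $\hat\nu$ into statistical closeness. Consider one symbol that is sampled $N$ times, with copy numbers $R_1,\dots,R_N$ drawn from $Q$ and count $Y=\sum_jR_j$.

**Lemma III.4.** For each $d>0$ there are constants $\gamma\in(0,1)$ and $C$, and a discrete statistic $Z$ of $(R_1,\dots,R_N)$, with the following properties. The conditional law of $Y$ given $(Z,N)$ depends only on $Z$. Moreover, let $\bar\Pi$ be the law of $Z$ when $\mathbb P(N=j)=(1-\gamma)\gamma^j$, and let $\mathbb E_\lambda$ refer to $N\sim\mathrm{Poi}(\lambda)$. Then for every compactly supported signed measure $\nu$ and every real $s$ with $|s|\le d/2$,
$$\sum_{x:\bar\Pi(x)>0}\frac1{\bar\Pi(x)}\Big|\int\mathbb E_\lambda[e^{\mathrm isN};Z=x]\,d\nu(\lambda)\Big|^2\le C\max_{\Omega_d}|\hat\nu|^2 .$$

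The factor $e^{\mathrm isN}$ is needed because the usual de-Poissonization is unavailable. Once the copies have been merged into counts, individual samples cannot be discarded. Appendices D and E complete the lower bounds.

## IV. Efficiency of specific channels

Capacity is monotone under inclusion and scales linearly under dilation. Two sets can be handled explicitly.

- Outside the disc $|w-b|\le b$, the hitting probability is $2b\operatorname{Re}(1/w)$. The disc has capacity $2b$.
- The map $w\mapsto\sqrt{w^2-1}$ takes $\mathbb H\setminus(0,1]$ onto $\mathbb H$, and takes the two sides of the slit onto $[-\mathrm i,\mathrm i]$. Hence $\omega_{[0,1]}(x)=\frac2\pi\arctan\big((x^2-1)^{-1/2}\big)$ for $x>1$, and $\operatorname{cap}[0,1]=2/\pi$.

*Proof of Theorem II.2.* Since $|\phi(z)-q_0|\le1-q_0$, the set $\Omega$ lies in the disc with center and radius $1-q_0$. Taking $z\in[0,1]$ shows that it contains $[0,1-q_0]$. This proves both inequalities.

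For sharpness, take the generating function $\phi(z)=1-(1-z)^\alpha$ with $\alpha\downarrow0$. Then $\Omega\subset\{|w|\le2^\alpha,\ |\arg w|\le\alpha\pi/2\}$, which lies within $o(1)$ of $[0,1]$. Conditioning the law on a sufficiently large finite set changes $\phi$ uniformly by $o(1)$. Lemma A.1(b) then gives $\kappa\to1/\pi$. ∎

*Geometric amplification.* Let $Q$ be geometric on $\{1,2,\dots\}$ with mean $\mu$, which is the law of a pure birth process started from one molecule. Then
$$\frac1{1-\phi(z)}=\frac{\mu-1}\mu+\frac1{\mu(1-z)},$$
so $\Omega$ is a disc and $\kappa=\mu/(2\mu-1)$. This agrees with the usual effective sample size factor $(\mathbb ER)^2/\mathbb ER^2$ [15]. That factor is not the answer in general: for laws with $q_0=0$ it can be arbitrarily small, whereas $\kappa\ge1/\pi$.

*The Poisson repeat channel of [5].* For $Q=\mathrm{Poi}(\mu)$ we have $\Omega=\{1-e^{-\mu v}:|v-1|\le1\}$. As $\mu\to0$,
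$$\frac1{1-e^{-\mu v}}=\frac1{\mu v}+\frac12+O(\mu).$$
Consider the vertical line with real part $(1+1/\mu)/2$. The image of $\Omega\setminus\{0\}$ under $w\mapsto1/w$ extends at most $O(\mu)$ to the left of this line. It also contains a curve that follows the entire line at distance $O(\mu)$. Comparison with the hitting probabilities of two vertical lines gives $1/\kappa=1+1/\mu+O(\mu)$.

## Appendix A. Properties of the capacity

**Lemma A.1.** Let $A$ and $A_j$ be compact subsets of $\overline{\mathbb H}\cap\{|w|\le3\}$.

(a) For $w\in\mathbb H$ with $|w|\ge6$, we have $\omega_A(w)=(\operatorname{cap}A+O(1/|w|))\operatorname{Re}(1/w)$, with an absolute constant.

(b) If $A_j$ lies within distance $o(1)$ of $A$, then $\limsup_j\operatorname{cap}A_j\le\operatorname{cap}A$.

(c) $\operatorname{cap}K_r\to\operatorname{cap}\Omega$ as $r\uparrow1$.

(d) Let $f$ be bounded and analytic on $\mathbb H\setminus A$, and continuous on its closure. If $|f|\le M_1$ at the boundary points in $A$ and $|f|\le M_0$ at the other boundary points, then $|f|\le M_0^{1-\omega_A}M_1^{\omega_A}$.

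*Proof.* Odd reflection across the imaginary axis extends $\omega_A$ to a bounded harmonic function on $|w|>3$. In the variable $1/w$, this function is harmonic on the disc of radius $1/3$, bounded by one, and odd in the real part. Interior derivative estimates give (a). Taking the first Fourier coefficient gives
$$\operatorname{cap}A=\frac8\pi\int_{-\pi/2}^{\pi/2}\omega_A(4e^{\mathrm i\vartheta})\cos\vartheta\,d\vartheta.\tag{11}$$

The stopped Brownian path is compact. If it misses $A$, it misses $A_j$ for large $j$. Fatou's lemma and (11) give (b).

The sets $K_r$ increase to a connected open set whose closure is $\Omega$. A connected planar set with more than one point is non-thin at every point of its closure [16, Theorem 3.8.3]. Hence a Brownian path that reaches $\Omega$ immediately meets this open set. The set $\Omega$ touches the imaginary axis only at $0$, which the path almost surely avoids. Thus $\omega_{K_r}\uparrow\omega_\Omega$, and (11) gives (c).

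Part (d) is the two-constants theorem. It follows by optional stopping for the subharmonic function $\log|f|$. ∎

## Appendix B. Proof of Proposition III.3

By Lemma A.1(a) and (b), we can choose $d\in(0,\eta]$ and $\rho_0\ge6$ such that the translate $\Omega'=\Omega_{2d}+2d$ satisfies
$$\omega_{\Omega'}(w)\le2\kappa(1+\eta)/|w|\qquad(w\in\mathbb H,\ |w|\ge\rho_0).\tag{12}$$

**Lemma B.1.** Let $F(\lambda)=\sum_j\alpha_je^{-\lambda w_j}$ be a finite sum with $w_j\in\Omega_d$, $\sum_j|\alpha_j|\le3e^t$ and $F(0)=1$. Suppose that $|F(\lambda)|\le\beta\lambda/a$ on $[a,t^2]$, where $0<\beta\le1$. Under (5), uniformly in $F$,
$$\beta\ge(\tfrac12-o(1))e^{-(1+6\eta)\sigma_0}.$$

*Proof.* *Step 1: growth in the complex plane.* Let $M=\max_{[0,a]}|F|\ge1$ and $\mathcal C(w)=\sum_j\alpha_j/(w-w_j)$. For $\operatorname{Re}w\le-2d$,
$$|\mathcal C(w)|=\Big|\int_0^\infty F(\lambda)e^{\lambda w}d\lambda\Big|\le aM+\frac{t^4}a+\frac{3e^{t-dt^2}}d\le Me^{o(t)} .$$
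At distance at least $2d$ from $\Omega$ we have $|\mathcal C|\le3e^t/d$. Apply Lemma A.1(d) in the variable $w+2d$. By (12), on every circle $|w+2d|=\rho\ge\rho_0$,
$$|\mathcal C(w)|\le M\exp\big(o(t)+2\kappa(1+\eta)t/\rho\big).$$
On this circle $|w|\le(1+\eta)\rho$, and $F(\lambda)=\frac1{2\pi\mathrm i}\oint e^{-\lambda w}\mathcal C(w)\,dw$. Choosing $\rho=\sqrt{2\kappa t/|\lambda|}$ gives
$$\log|F(\lambda)|\le\log M+o(t)+(1+\eta)\sqrt{8\kappa t|\lambda|}\tag{13}$$
for complex $\lambda$ with $1\le|\lambda|\le2\kappa t/\rho_0^2$. By the maximum principle, (13) also holds for $|\lambda|\le1$.

*Step 2: removing the error term.* Put
$$G(y)=F(a(1+y^2)),\qquad \ell=\frac{\sqrt{\kappa t/a}}{\rho_0},\qquad\sigma_1=(1+\eta)\sigma_0 .$$
Then $\ell\to\infty$ and $\sigma_0\ell\asymp t$. On the upper half-disc of radius $\ell$, consider the subharmonic function
$$V(y)=\log\Big|\frac{G(y)}{\beta(y+\mathrm i)^2}\Big| .$$
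It is nonpositive on the diameter. By (13), $V(y)\le E+\sigma_1|y|$, where $E=\log(M/\beta)+o(t)$ and $E\ge0$.

In the unit upper half-disc, the harmonic measure of the arc at $\zeta$ is
$$\frac2\pi\arctan\frac{2\operatorname{Im}\zeta}{1-|\zeta|^2}\le2\operatorname{Im}\zeta\qquad(|\zeta|\le1/2).\tag{14}$$
On each of the two quarter-discs, $V-\sigma_1\operatorname{Im}y-E$ is nonpositive on the straight sides and at most $\sigma_1\ell$ on the arc. Applying (14) with $\zeta=\pm(y/\ell)^2$ shows that it is at most $2\eta^2\sigma_1\ell$ for $|y|\le\eta\ell$. Applying (14) again, now to $V-\sigma_1\operatorname{Im}y$ on the half-disc of radius $\eta\ell$, gives
$$V(y)\le\Big((1+4\eta)\sigma_1+\frac{2E}{\eta\ell}\Big)\operatorname{Im}y\qquad(|y|\le\eta\ell/2).\tag{15}$$

The segment $y\in[0,\mathrm i]$ corresponds to $\lambda\in[0,a]$. So (15) implies
$$\log(M/\beta)\le\log4+2\sigma_1+2E/(\eta\ell).$$
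Since $\ell\to\infty$, this gives $E=o(t)$, and hence $E/\ell=o(\sigma_0)$. Put $\sigma=(1+6\eta)\sigma_0$. By (15) and the evenness of $G$,
$$|G(y)|\le\beta(1+|y|)^2e^{\sigma|\operatorname{Im}y|}\qquad(|y|\le\eta\ell/2).\tag{16}$$

*Step 3: interpolation.* Let
$$B(y)=(1-y^2)\sin\sigma y+2y\cos\sigma y=\frac{(1+\mathrm iy)^2e^{\mathrm i\sigma y}-(1-\mathrm iy)^2e^{-\mathrm i\sigma y}}{2\mathrm i}.$$
Off the real axis the two terms of the numerator have different moduli, so all zeros $y_j$ of $B$ are real. On the real axis $B=(1+y^2)\sin\psi$, where $\psi(y)=\sigma y+2\arctan y$. The zeros are therefore simple. Also $B(\pm\mathrm i)=\pm2\mathrm ie^\sigma$.

Choose $h\in[\eta\ell/8,\eta\ell/4]$ with $\sigma h\in\pi(\mathbb Z+\frac12)$, which is possible because $\sigma\ell\to\infty$. On the boundary of the centered square of half-side $h$, we have $|B(y)|\gtrsim|y|^2e^{\sigma|\operatorname{Im}y|}$. By (16), the integral of $G(y)/((1+y^2)B(y))$ over this boundary is $O(\beta/h)$. The residue theorem gives
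$$\tfrac12e^{-\sigma}G(\mathrm i)=\sum_{|y_j|<h}m_j\cos\psi(y_j)\frac{G(y_j)}{1+y_j^2}+O(\beta/h),\qquad m_j=\frac1{(1+y_j^2)\psi'(y_j)}>0 .$$
The same computation applies to $G_\sigma$, which satisfies (16) with $\beta=1$. It shows that $\sum_{|y_j|<h}m_j=1+O(1/h)$. Since $G(\mathrm i)=F(0)=1$ and $|G(y_j)|\le\beta(1+y_j^2)$, we conclude that $\frac12e^{-\sigma}\le(1+o(1))\beta$. ∎

We now prove the proposition. For finitely many $z_j\in\mathbb C$ and $w_j\in\Omega_d$, let
$$f_{z,w}(\lambda)=\frac a\lambda\operatorname{Re}\sum_jz_j(1-e^{-\lambda w_j}).$$
On $C[a,t^2]$ define the seminorm
$$\mathcal N(f)=\inf_{z,w}\Big\{\|f-f_{z,w}\|_\infty+e^{-t}\sum_j|z_j|\Big\}.$$
Take $f_0(\lambda)=a/\lambda$, and consider any $(z,w)$ for which the expression in braces is at most one. The set $\Omega_d$ contains zero and is closed under conjugation. Hence
$$F(\lambda)=1-\operatorname{Re}\sum_jz_j(1-e^{-\lambda w_j})$$
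is, for real $\lambda$, an exponential sum as in Lemma B.1, with $\beta=\|f_0-f_{z,w}\|_\infty$. Therefore $\mathcal N(f_0)\ge\frac12e^{-(1+7\eta)\sigma_0}$ for large $t$.

Let $\xi$ be the measure given by (HB). Put $\Delta=\mathcal N(f_0)$ and $\nu=(a/\lambda)\xi-\Delta\delta_0$. Then $\hat\nu(0)=0$ and $\int\lambda\,d|\nu|=a\|\xi\|\le a$. Testing $\xi$ against a single term gives $|\operatorname{Re}(z\hat\nu(w))|\le e^{-t}|z|$ for all $z\in\mathbb C$ and $w\in\Omega_d$. ∎

## Appendix C. Proof of Lemma III.4

Choose a large cutoff $D$ with $Q([1,D])>0$. Put $\tau=Q((D,\infty))$ and $\phi_1(z)=\sum_{l\le D}q_lz^l$. Let $Z$ consist of the sum of the $R_j\le D$ and the number of $R_j>D$. The first assertion of the lemma is then clear. If $\tau=0$, we omit the second coordinate throughout.

Let $r>1$ solve $\gamma\phi_1(r)=1$, and let $U$ be the renewal mass function of the finitely supported law $(\gamma q_lr^l)_{l\le D}$. Counting only the sequences in which the large $R_j$ come first, we get
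$$\bar\Pi(l,j)\ge(1-\gamma)(\gamma\tau)^j\,[z^l]\frac1{1-\gamma\phi_1(z)}=(1-\gamma)(\gamma\tau)^jr^{-l}U(l).$$
By the renewal theorem [17], $U$ has a positive limit along the lattice that carries it. Its nonzero values are therefore bounded below. Moreover, $U(l)=0$ implies $\bar\Pi(l,j)=0$.

The array $b(l,j)=\int\mathbb E_\lambda[e^{\mathrm isN};Z=(l,j)]\,d\nu$ has the entire generating function
$$\hat\nu\big(1-e^{\mathrm is}(\phi_1(z_1)+\tau z_2)\big).\tag{17}$$
The sum in the lemma is at most $C\sum_{l,j}|b(l,j)|^2r^l(\gamma\tau)^{-j}$. By Parseval's identity, this is $C$ times the mean square of (17) on the torus $|z_1|=\sqrt r$, $|z_2|=(\gamma\tau)^{-1/2}$. On that torus,
$$\big|\phi_1(z_1)+\tau z_2-\phi(z_1/|z_1|)\big|\le\phi_1(r)-\phi_1(1)+\tau+\sqrt{\tau/\gamma}=\frac1\gamma-1+2\tau+\sqrt{\tau/\gamma}.$$
Choose $D$ large and $\gamma$ close to one, so that the right side is at most $d/2$. For $|s|\le d/2$, the argument of $\hat\nu$ in (17) then lies in $\Omega_d$. ∎

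## Appendix D. Proof of the lower bounds in Theorem II.1

### A. Construction of the distributions

Apply Proposition III.3 with the slightly enlarged parameters
$$t=\tfrac12(1+\eta)\log k,\qquad a=(1+\eta/2)\,n/k .$$
Take $\gamma$ and $Z$ from Lemma III.4. In both priors $\pi_b$, move mass $1/\log^2k$ from zero to the law of $a$ plus an exponential variable of mean $\gamma/(1-\gamma)$. This preserves (10). Under the added component, $N$ is the sum of a $\mathrm{Poi}(a)$ variable and an independent geometric variable. So the law $\Pi_0$ of $Z$ under $\pi_0$ satisfies
$$\Pi_0\ge\frac{e^{-a}}{\log^2k}\,\bar\Pi=k^{-o(1)}\bar\Pi.\tag{18}$$

Under hypothesis $b$, draw $\lambda_1,\dots,\lambda_k$ i.i.d. from $\pi_b$, and put $\Lambda=\sum_i\lambda_i$. Divide $[0,\Lambda]$ into intervals of lengths $\lambda_i$. Take an independent unit-rate Poisson process on $[0,\infty)$. Let $N_i$ be the number of its points in the $i$th interval, let $T=\sum_iN_i$, and let $\Gamma$ be its $(n+1)$st point.

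Given the $\lambda_i$, the $N_i$ are independent $\mathrm{Poi}(\lambda_i)$. Given also $\Gamma$, the first $n$ points form a uniform sample from $[0,\Gamma]$. Thus, when $\Gamma>\Lambda$, the vector $(n-T,N_1,\dots,N_k)$ is the histogram of $n$ samples from
$$p_0=1-\Lambda/\Gamma,\qquad p_i=\lambda_i/\Gamma\quad(1\le i\le k).$$
By (10) and Chebyshev's inequality, the following hold with probability tending to one: $P\in D_k$, $n-T\ge\eta n/4$, and $S$ is within $k^{2/3}$ of $k\pi_b(\lambda>0)$. The two central values of $S$ differ by $2(1-\eta)\Delta k=k^{1-o(1)}$.

### B. Indistinguishability

Let $W=T+\xi$, where $\xi$ is an independent centered Gaussian of variance $v=n/\log k$. We first show that the two laws of $(Z_1,\dots,Z_k,W)$ are at total variation distance $o(1)$.

Write $\mathbb E^b$ for expectation under hypothesis $b$. In $L^2(\Pi_0)$ define
$$f_s(x)=\frac{\mathbb E^0[e^{\mathrm isN};Z=x]}{\Pi_0(x)},\qquad g_s(x)=\frac{\mathbb E^1[e^{\mathrm isN};Z=x]}{\Pi_0(x)} .$$
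Let $|s|\le(\log k)/\sqrt v=k^{-1/2+o(1)}$. Lemma III.4 and (18) give
$$\|g_s-f_s\|\le k^{-(1+\eta)/2+o(1)} .$$
By Jensen's inequality, $\|f_s\|\le1$ and $\|f_s-1\|\le|s|(\mathbb E^0N^2)^{1/2}\le|s|k^{o(1)}$. By (9),
$$|\langle g_s-f_s,1\rangle|\le2|\hat\nu(1-e^{\mathrm is})|=O(|s|e^{-t}).$$
Hence $c=\langle g_s-f_s,f_s\rangle$ satisfies $|c|\le k^{-1-\eta/2+o(1)}$. With $\alpha=\|f_s\|^2$,
$$\|g_s^{\otimes k}-f_s^{\otimes k}\|^2=\big(\alpha+2\operatorname{Re}c+\|g_s-f_s\|^2\big)^k-2\operatorname{Re}(\alpha+c)^k+\alpha^k\le k^{-\eta/2+o(1)} .$$

Fix a value of $W$. By Fourier inversion, the absolute difference of the two joint densities, summed over the values of $(Z_i)$, is at most
$$\frac1{2\pi}\int e^{-vs^2/2}\,\|g_s^{\otimes k}-f_s^{\otimes k}\|_{L^1(\Pi_0^{\otimes k})}\,ds\le k^{-1/2-\eta/4+o(1)} .$$
For $|s|>(\log k)/\sqrt v$ we used that the $L^1$ norm is at most two. By (9) and Chebyshev's inequality, one interval of length $k^{1/2+o(1)}$ contains $W$ with probability $1-o(1)$ under both hypotheses. Integrating over it proves the claim.

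We next simulate the whole observation from $(Z_1,\dots,Z_k,W)$, by a rule that does not depend on $b$. Lemma III.4 supplies $Y_1,\dots,Y_k$. It remains to produce $Y_0$, whose conditional law is $Q^{*(n-T)}$. If $Q$ is a point mass, then $T$ is determined by $\sum_{i\ge1}Y_i$, and we are done.

Otherwise, fix $r$ in the support of $Q$, and let $g$ be the greatest common divisor of the differences of support points. Then $rT\equiv\sum_{i\ge1}Y_i\pmod g$. Let $\hat T$ be the integer nearest to $W$ that satisfies this congruence, and draw $Y_0$ from $Q^{*(n-\hat T)_+}$. We have $|\hat T-T|\le2|\xi|$, which is $o(\sqrt n)$ in probability. It therefore suffices to show that
$$\mathrm{TV}(Q^{*j},Q^{*j'})\to0\quad\text{if}\quad j\asymp n,\quad j'-j=o(\sqrt n),\quad rj\equiv rj'\pmod g.$$

Choose a finite subset of the support that contains $r$ and has the same $g$. In the two sums, the numbers of terms outside this subset are binomial and can be coupled to agree with probability $1-o(1)$. Couple those terms to be equal. The remaining sums have $\Theta(n)$ terms from one finitely supported law of span $g$, and their numbers of terms differ by $o(\sqrt n)$. They lie on the same coset of $g\mathbb Z$. The local central limit theorem [17] shows that their total variation distance tends to zero.

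### C. Conclusion

We can now couple the two hypotheses so that, with probability $1-o(1)$, both distributions are in $D_k$, the observations agree, and the support sizes differ by $(2-o(1))(1-\eta)\Delta k$. Since $(x-S_0)^2+(x-S_1)^2\ge(S_0-S_1)^2/2$ for every $x$,
$$R^*(k,n,0)\ge(1-o(1))(1-\eta)^2\Delta^2 .$$
Letting $\eta\downarrow0$ gives the lower bound on the risk.

The coupling also shows that error at most $(1-2\eta)\Delta k$ cannot be guaranteed with probability $0.9$. For any fixed $c>0$, this excludes all $n$ between $ck/\log k$ and $1-c$ times the claimed sample complexity.

To exclude smaller $n$, apply the same conclusion to clean sampling with $\lceil ck/\log k\rceil$ samples and $c$ sufficiently small. Such a sample can be used to simulate any smaller duplicated sample. ∎

## Appendix E. Proof of the lower bound in Theorem II.3

Fix a small $c>0$. If $\theta<k^{-1/2+c}$, then Theorem II.1 already gives the claimed lower bound up to a factor $1-2c$. So assume that $\theta\ge k^{-1/2+c}$ and
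$$n\le(1-c)\frac{k\log^2(1/(2\varepsilon))}{8\kappa\log(1/\theta)} .$$
We show that $n$ samples do not suffice. By Theorem II.1, we may also assume $n\gtrsim k/\log k$.

Put $a=n/k$, and define $t$ by
$$\sigma_0=\sqrt{8\kappa at}=\sqrt{1-c/2}\,\log(1/(2\varepsilon)).$$
Then $(1+c/2)\log(1/\theta)\le t=O(\log k)$, so $e^{-t}/a=o(\theta)$. Take the priors of Section III-B. For small $\eta$, the quantity $(1-\eta)\Delta$ exceeds $\varepsilon$ by a positive constant.

*Step 1: the priors concentrate on small intensities.* The measure $\nu$ satisfies the hypotheses of Lemma III.2. Together with (6), that lemma gives
$$\int\frac\lambda a\,e^{-4\lambda}\,d|\nu|\ge e^{-8\eta\sigma_0}-o(1)\ge0.995$$
for small $\eta$. Recall that $\int\lambda\,d|\nu|\le a$, and write $a_b=\int\lambda\,d\pi_b$. Using (9), we obtain
$$0.94a\le a_b\le a,\qquad\int\lambda(1-e^{-\lambda})\,d\pi_b\le0.01a.\tag{19}$$

*Step 2: two nearby channels make the outputs identical.* In the convolution algebra $\ell^1(\{0,1,\dots\})$, the count of one symbol under the prior $\pi_b$ and the channel $Q'$ has law
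$$\Phi_b(Q')=\int\exp\big(\lambda(Q'-\delta_0)\big)\,d\pi_b(\lambda).$$
The derivative of $\Phi_b$ is convolution with $\int\lambda\exp(\lambda(Q'-\delta_0))\,d\pi_b$. For a probability law $Q'$,
$$\|\exp(\lambda(Q'-\delta_0))-\delta_0\|_1\le2(1-e^{-\lambda}).$$
By (19), the map $Q'\mapsto\Phi_b(Q')-aQ'$ is therefore $(a/10)$-Lipschitz on probability laws.

For a real sequence $x$ with $\sum_lx_l=0$ and $\|x\|_1\le\theta$, define
$$Q_0(x)=(1-\tfrac12\|x\|_1)Q+x^+,\qquad Q_1(x)=(1-\tfrac12\|x\|_1)Q+x^- .$$
These are probability laws within total variation $\theta/2$ of $Q$. Each is $(3/2)$-Lipschitz in $x$, and $Q_0(x)-Q_1(x)=x$. Hence the map
$$x\longmapsto x-\frac{\Phi_0(Q_0(x))-\Phi_1(Q_1(x))}a$$
is $0.3$-Lipschitz and preserves the zero sum. Lemma III.4 with $s=0$ and the Cauchy–Schwarz inequality show that its value at zero has norm $O(e^{-t}/a)=o(\theta)$. It therefore maps its domain into itself and has a fixed point. At the fixed point,
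$$\Phi_0(Q_0)=\Phi_1(Q_1).\tag{20}$$

*Step 3: normalization.* Use the Poisson process construction of Appendix D with $m=\lfloor(1-\theta/4)n/a_0\rfloor$ symbols. By (19), $(1-o(1))k\le m\le2k$. The intensities are bounded by $t^2=k^{o(1)}$, and $\theta\ge k^{-1/2+c}$. So (9) and Chebyshev's inequality give, under both hypotheses and with probability tending to one,
$$\Lambda=(1-\theta/4+o(\theta))n,\qquad\Gamma=(1+o(\theta))n .$$
On this event, $P=(\lambda_i/\Lambda)_i$ belongs to $D_k$, and $\zeta=1-\Lambda/\Gamma$ lies in $[0,\theta/2]$. The channel $Q'=(1-\zeta)Q_b+\zeta\delta_0$ is thus within $\theta$ of $Q$.

Give each point in $[0,\Lambda]$ an independent number of copies drawn from $Q_b$, and discard the points in $(\Lambda,\Gamma)$. Given the intensities and $\Gamma$, the result is exactly the output of $n$ samples from $P$ passed through $Q'$. Unconditionally, the counts are i.i.d. with law $\Phi_b(Q_b)$, which by (20) does not depend on $b$.

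The support sizes under the two hypotheses concentrate around values that differ by $2(1-\eta)\Delta m$. This exceeds $2\varepsilon k$ by a constant multiple of $k$, so no estimator has error at most $\varepsilon k$ with probability $0.9$ under both. Letting $c\downarrow0$ completes the proof. ∎
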